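# Sharp Aspect-Ratio Thresholds for Centered First-Order Algorithms Through a Higher-Order Cavity Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dandi, Gamarnik, Pernice and Zdeborová derive the Dynamical Mean Field Theory (DMFT) equations for first-order methods on an $N\times d$ random matrix, with $d/N$ fixed, from a cavity expansion that stops at first order. We determine how far the aspect ratio can be pushed. We consider a fixed number of iterations, smooth non-linearities with bounded derivatives, and i.i.d. subgaussian entries. The fields are scaled to order one and centered empirically, as in Approximate Message Passing. Suppose that $N/d\to\infty$ and that the first non-Gaussian moment of the entries has order $k+1\ge3$. We prove that the equations remain valid for all such methods if and only if $N=o(d^k)$. When $N/d^k$ has a finite positive limit, the $k$-th order of the cavity expansion survives. The limit is then a new, non-universal DMFT whose reaction term is a polynomial of degree $k$. We also show that with deterministic centering, a $T$-step method can fail at $N=d^{1+1/T}$, even on Gaussian data.

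**Keywords:** Dynamical Mean Field Theory, Cavity Method, Universality, Polynomial Scaling.

## 1 Introduction

Dynamical Mean Field Theory replaces an iteration driven by a large random matrix with a stochastic process for one coordinate. That coordinate feels a Gaussian field, together with a reaction from the rest of the system which is linear in its own past. Only the first two moments of the matrix entries appear. For General First Order Methods (GFOM) with proportional dimensions, this picture is rigorous [CMW20, CCM21, Han25a], building on universality results for Approximate Message Passing (AMP) [BLM15, CL21].

Dandi, Gamarnik, Pernice and Zdeborová [DGPZ26] obtain it from the dynamical cavity method of [MPV87]. They expand each field in the matrix entries on which it depends explicitly. Order zero gives the Gaussian field, order one gives the reaction, and all further orders vanish when $d/N$ is fixed. How unbalanced can the matrix be before a further order survives, and what happens then?

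Existing results do not settle this. The non-asymptotic bounds of [Han25a, Ree25] contain powers of the Lipschitz constants that grow with the time horizon. Once both fields are scaled to order one, those constants are themselves powers of $N/d$. Closest to our question, Han [Han25b] shows that for $N\gg d$ gradient descent follows a deterministic trajectory, with error $\sqrt{d/N}+d^{-1/2}$ up to logarithms at fixed horizon. The field we study is the part of the gradient hidden in that error, magnified by $\sqrt{N/d}$ and fed back into the iteration. Non-Gaussian effects at polynomial sample sizes are also known for one step of FastICA in a spiked model [RBG25] and for risk minimizers with random features [WHL+25].

This paper finds the exact range of validity of the equations, for every non-Gaussian subgaussian entry law, in the class of smooth, empirically centered methods. It also identifies the limit at the edge of that range, for any fixed number of iterations on the same data.

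### 1.1 Gradient Steps With Many Samples Example

**Setup.** Let $X\in\mathbb R^{N\times d}$ have independent standardized entries and rows $x_i$. Consider the risk $\sum_i\mathcal L(\langle x_i,v\rangle/\sqrt d)$, and put $F=\mathcal L'$ and $b=Xv/\sqrt d$. The gradient is proportional to $X^\top F(b)/\sqrt N$. When $N\gg d$, this vector typically contains a diverging multiple of $v$, which does not change the direction of $v$. Removing it leaves
$$h=\frac{X^\top F(b)}{\sqrt N}-\sqrt{\frac Nd}\Big(\frac1N\sum_iF'(b_i)\Big)v .$$
This is the empirical correction of generalized AMP [Ran11]. Up to normalization, $v\mapsto h$ is also the FastICA update [Hyv99].

**What Changes.** Iterate $v^{t+1}=h^t/\sigma_t$ with fixed constants $\sigma_t>0$, taking $F=\tanh$ and a standard Gaussian initialization. For uniform $\pm1$ entries and $N/d^3\to\lambda^2>0$, our result gives the effective equation
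$$h^t=g^t+\sum_{s<t}R_{ts}\,\mathbb E[F'(z^t)F'(z^s)]\,v^s-\frac\lambda3\,\mathbb E[F'''(z^t)]\,(v^t)^3 .$$
Here $g,z$ are Gaussian processes and $R$ is the response function. For Gaussian entries the cubic term is absent.

### 1.2 Centered General First Order Methods

**Definition 1.1.** Given $X$, side variables $(w_i)_{i\le N}$ and $(\omega_j)_{j\le d}$, and functions $F_t,G_t$ applied coordinate-wise, the *centered GFOM orbit* is defined for $t=1,\dots,T$ by
$$\begin{aligned}
v^t&=G_t(h^1,\dots,h^{t-1};\omega), & b^t&=Xv^t/\sqrt d,\\
u^t&=F_t(b^1,\dots,b^t;w), & h^t&=\frac{X^\top u^t}{\sqrt N}-\sqrt{\frac Nd}\sum_{s\le t}\gamma_{ts}v^s,
\end{aligned}\tag{1}$$
where $\gamma_{ts}=\frac1N\sum_i\partial_sF_t(b_i^1,\dots,b_i^t;w_i)$.

The side variables carry the initialization and the noise. A planted signal $\theta$ can be included by taking $v^1=\theta$ and $F_1=0$. In that case the centering also removes the leading multiple of $\theta$.

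We write $\hat\nu$ for the empirical law of $(\omega_j,h_j^{\le T},v_j^{\le T})$ over $j\le d$. We write $\hat\mu$ for that of $(w_i,b_i^{\le T},u_i^{\le T})$ over $i\le N$.

### 1.3 DMFT Equations

Fix $\alpha\ge0$, $\rho\in\mathbb R$ and an integer $k\ge2$. Let $z\sim\mathcal N(0,\Sigma)$ be independent of $w$, and let $g\sim\mathcal N(0,Q)$ be independent of $\omega$. The effective processes are
$$\begin{aligned}
b^t&=z^t+\sqrt\alpha\sum_{s<t}R_{ts}u^s, & u^t&=F_t(b^{\le t};w),\\
h^t&=g^t+\sum_{s<t}K_{ts}v^s+\rho\,p_t(v^{\le t}), & v^t&=G_t(h^{<t};\omega).
\end{aligned}\tag{2}$$
Their coefficients are
$$\begin{gathered}
\Sigma_{st}=\mathbb E\,v^sv^t,\qquad Q_{st}=\mathbb E\,u^su^t,\qquad R_{ts}=\mathbb E\frac{\partial v^t}{\partial g^s},\\
K_{ts}=\sum_{s\le q<r\le t}R_{rq}\,\mathbb E\Big[\partial_rF_t(b;w)\frac{\partial u^q}{\partial z^s}\Big],\qquad
p_t(y)=\frac1{k!}\,\mathbb E\big[(y\cdot\nabla)^kF_t(b;w)\big],
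\end{gathered}\tag{3}$$
where $y\cdot\nabla=\sum_{s\le t}y_s\partial_s$. Note that $K_{tt}=0$.

These objects are defined recursively, in the order
$$v^t\to(\Sigma_{t\cdot},R_{t\cdot})\to(b^t,u^t)\to(Q_{t\cdot},K_{t\cdot},p_t)\to h^t.$$
Under the assumptions below, each variable is a smooth function of $(z,w)$ or $(g,\omega)$ with polynomially growing derivatives, so all expectations exist. Let $\nu_{\alpha,\rho}$ and $\mu_{\alpha,\rho}$ be the laws of $(\omega,h,v)$ and $(w,b,u)$.

For $\alpha>0$ and $\rho=0$, these are the equations of [DGPZ26] in our scaling. Indeed, their equations represent $X^\top u^t/\sqrt N$ by $g^t+\alpha^{-1/2}\sum_s\mathbb E[\partial u^t/\partial z^s]v^s$, and
$$\frac{\partial u^t}{\partial z^s}=\partial_sF_t+\sqrt\alpha\sum_{s\le q<r\le t}R_{rq}\,\partial_rF_t\,\frac{\partial u^q}{\partial z^s}.$$
The centering cancels the first term and leaves $K_{ts}$. We call the case $(\alpha,\rho)=(d/N,0)$ the *proportional equations*.

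### 1.4 Main Results

The horizon $T$ and all laws and functions below are independent of $N$ and $d$.

- **(A1)** The entries of $X$ are i.i.d. copies of a subgaussian variable $\xi$ with mean zero and variance one.
- **(A2)** $(w_i)$ and $(\omega_j)$ are i.i.d. sequences of finite-dimensional subgaussian vectors, independent of each other and of $X$.
- **(A3)** $F_t,G_t$ are smooth, and each of their derivatives of positive order is bounded.
- **(A4)** For an integer $k\ge2$, the first $k$ moments of $\xi$ equal those of $\xi_0\sim\mathcal N(0,1)$.

Assumption (A4) is automatic for $k=2$. Set
$$\kappa=\mathbb E\xi^{k+1}-\mathbb E\xi_0^{k+1},\qquad \lambda_d=\sqrt{N/d^k}.$$
Thus $\kappa$ is the $(k+1)$-st cumulant of $\xi$.

**Theorem 1.2 (DMFT up to and at the threshold).** *Assume (A1)–(A4). Let $d\to\infty$ with $N/d\to\infty$ and $\lambda_d\to\lambda\in[0,\infty)$. For every continuous $\phi$ of polynomial growth and every continuous $\psi$ of at most quadratic growth,*
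$$\int\phi\,d\hat\nu\to\int\phi\,d\nu_{0,\lambda\kappa},\qquad\int\psi\,d\hat\mu\to\int\psi\,d\mu_{0,\lambda\kappa}$$
*in probability.*

Say that the proportional equations are *valid* along $N=N(d)$ if
$$\int\phi\,d(\hat\nu-\nu_{d/N,0})\to0\quad\text{and}\quad\int\psi\,d(\hat\mu-\mu_{d/N,0})\to0$$
in probability, for all bounded Lipschitz $\phi,\psi$, all $T$, and all orbits satisfying (A2) and (A3).

**Theorem 1.3 (Exact range).** *Assume (A1) with $\xi$ non-Gaussian, and let $k$ be the largest integer for which (A4) holds. Suppose $N/d\to\infty$. Then the proportional equations are valid if and only if $N=o(d^k)$. When they are not valid, they already fail for a method with $T=1$.*

The integer $k$ is finite because the Gaussian law is determined by its moments. The threshold is $d^2$ for entries with nonzero third moment, and $d^3$ for uniform signs. For Gaussian entries, Theorem 1.2 gives validity at every polynomial sample size.

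Our last result explains why (1) is centered empirically.

**Theorem 1.4 (Deterministic centering).** *Let $\xi$ be standard Gaussian. For every $T\ge1$ there is a method satisfying (A2) and (A3), with $F_t=\sin(b^t)$, that has the following property. Suppose $d^{1+1/T}\le N\le d^{O(1)}$, and replace the $\gamma_{tt}$ in (1) by any deterministic numbers, which may depend on $d$. Then for some quadratic polynomial $\phi$, the average $\int\phi\,d\hat\nu$ does not converge in probability to $\int\phi\,d\nu_{0,0}$.*

*Remark 1.5.* Assumption (A3) is the smoothness under which [DGPZ26] carry out their cavity argument. For fixed $d/N$ they then reach all Lipschitz functions by approximation. We make no claim about non-smooth functions when $N/d\to\infty$.

### 1.5 Notation

A matrix $V\in\mathbb R^{d\times T}$ has columns $v^s$ and rows $V_l$. We write $\|V\|$ for its Euclidean norm and $|V|_\infty=\max_l|V_l|$. The matrix of the orbit (1) is $V^\star$. For a function $f(b;w)$, put
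$$f_i(V)=f(V^\top x_i/\sqrt d;w_i),\qquad\bar f(V)=\mathbb Ef_1(V).$$
Expectations of functions of $V$ are always taken with $V$ held fixed. The symbols $C$, $\lesssim$ and $\asymp$ involve constants independent of $N$ and $d$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Proof Approach: Higher-Order Cavity Expansion

### 2.1 Derivation of the Equations

This subsection is informal. Complete proofs are in Appendix A.

**Warmup: One Step.** Let $v$ be independent of $X$, and expand $h_j$ around $b_i^{(j)}=b_i-X_{ij}v_j/\sqrt d$. The term of order $n\ge1$ is
$$\frac{v_j^n}{n!\,d^{n/2}\sqrt N}\sum_i\big(X_{ij}^{n+1}-nX_{ij}^{n-1}\big)F^{(n)}(b_i^{(j)}),$$
where $nX_{ij}^{n-1}$ comes from the centering. Its fluctuations vanish. Its mean is of order $\sqrt{N/d^n}\,(\mathbb E\xi^{n+1}-n\mathbb E\xi^{n-1})$, which is zero for $n<k$ and equals $\lambda_d\kappa$ for $n=k$.

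**Many Steps.** At later times $v$ depends on $X$. Bounding the effect of a perturbation through $\|X\|_{\rm op}$ would lose a factor $\sqrt{N/d}$ per step. Instead we treat a whole round trip as one random vector field:
$$H^t(V)=\frac1{\sqrt N}\sum_i\Big[x_i\,(F_t)_i(V)-\frac1{\sqrt d}\sum_{r\le t}v^r(\partial_rF_t)_i(V)\Big],\qquad h^t=H^t(V^\star).\tag{4}$$
Split it into its mean $m^t(V)=\mathbb EH^t(V)$ and its fluctuation $W^t=H^t-m^t$. The fluctuation has a bounded first derivative and a vanishing second derivative, uniformly over $\|V\|\lesssim\sqrt d$. It therefore reacts linearly to the addition of one coordinate. The mean acts almost coordinate-wise, and it produces the polynomial term.

### 2.2 Key Technical Theorem: The Field at a Clamped Coordinate

For $U\subset[d]$ and $y\in\mathbb R^T$, define the *clamped orbit* $V^{U,y}$ as follows. Its rows in $U$ equal $y$. Its other rows follow $v^t_l=G_t(h_l^{<t};\omega_l)$, with $h^t=H^t(V^{U,y})$. Put
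$$\Psi_j^t(y)=H_j^t(V^{\{j\},y}),\qquad g_j^t=\Psi_j^t(0).$$
Clamping a row to its true value changes nothing, so $h_j^t=\Psi_j^t(V_j^\star)$.

Let $\mathcal F_j$ be generated by all the randomness except $\omega_j$ and the column $X_{\cdot j}$. Then $V^{\{j\},0}$ is $\mathcal F_j$-measurable, and
$$g_j^t=\frac1{\sqrt N}\sum_iX_{ij}\hat u_i^t,\qquad\hat u_i^t=(F_t)_i(V^{\{j\},0}).\tag{5}$$

Let $\mathcal J^{rq}\in\mathbb R^{d\times d}$ be the Jacobian of $v^r$ with respect to an external field added to $h^q$ in (1), evaluated at zero field. Define
$$\hat K_{ts}=\sum_{s\le q<r\le t}\frac{\operatorname{tr}\mathcal J^{rq}}d\;\overline{\partial_rF_t\,\partial_sF_q}(V^\star),\qquad
P_t^V(y)=\frac{\lambda_d\kappa}{k!}\,\overline{(y\cdot\nabla)^kF_t}(V).$$

**Theorem 2.1.** *Under the assumptions of Theorem 1.2, there are a constant $C$ and numbers $\varepsilon_d\to0$ such that w.h.p., for all $j$, all $s\le t\le T$, and all $y$ on the segment from $0$ to $V_j^\star$,*
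$$\big|\partial_s\Psi_j^t(y)-\hat K_{ts}-\partial_sP_t^{V^\star}(y)\big|\le\varepsilon_d(1+|V_j^\star|)^C.\tag{6}$$

Integrating (6) along the segment gives the form of the equation for $h^t$ in (2). Because (6) controls derivatives, it also identifies the diagonal of $\mathcal J$, and this closes the equations.

## A Remaining Proofs

The standard facts (F1)–(F4) used below are stated in Appendix B.

### A.1 Uniform Bounds on the Fluctuation

In this subsection we assume only (A1)–(A3) and $d\le N\le d^{O(1)}$. The first lemma is in the spirit of the uniform Hessian bounds of [MBM18]. We need a version without logarithms, because $N/d$ may diverge arbitrarily slowly. Put
$$S_n^f(V)=\sum_i\big(f_i(V)x_i^{\otimes n}-\mathbb E[f_i(V)x_i^{\otimes n}]\big).$$
The operator norm of a tensor is its norm as a multilinear form.

**Lemma A.1.** *Let $f$ be bounded and Lipschitz, and let $n\in\{0,1,2,3\}$. W.h.p., for all $\|V\|\le d$,*
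$$\|S_n^f(V)\|_{\rm op}\lesssim(1+\|V\|/\sqrt d)\sqrt{Nd}+d^{n/2}.$$

*Proof.* Choose $C_0$ with $\mathbb P(\|x_i\|>C_0\sqrt d)\le e^{-d}$, and multiply $x_i^{\otimes n}$ by $\mathbf 1\{\|x_i\|\le C_0\sqrt d\}$. W.h.p. this changes no sample. It changes the total expectation by $O(Ne^{-d/2})$ in operator norm.

Fix an integer $B\ge1$ and unit vectors $e_1,\dots,e_n$. Set
$$Y_i=\mathbf 1\{\|x_i\|\le C_0\sqrt d\}\prod_{a\le n}\langle x_i,e_a\rangle,\qquad Z=\sup_{\|V\|\le B\sqrt d}\Big|\sum_i\big(Y_if_i(V)-\mathbb EY_if_i(V)\big)\Big|.$$

We first bound $\mathbb EZ$. Symmetrize, and subtract the value at $V=0$, which contributes $O(\sqrt N)$. The remaining process vanishes at $V=0$, so its absolute supremum is at most the sum of its two one-sided suprema. Condition on the data and discard the indices with $Y_i=0$. Apply (F1) to the vectors $Y_iV^\top x_i/\sqrt d$ and the uniformly Lipschitz functions $a\mapsto Y_i(f(a/Y_i;w_i)-f(0;w_i))$. This gives
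$$\mathbb EZ\lesssim\sqrt N+B\Big(\sum_i\mathbb EY_i^2\|x_i\|^2\Big)^{1/2}\lesssim B\sqrt{Nd}.$$

Next, reveal the pairs $(x_i,w_i)$ one at a time. The $i$-th martingale increment of $Z$ is at most $\|f\|_\infty(|Y_i|+\mathbb E|Y_i|)$ in absolute value. For integers $p\ge2$,
$$\mathbb E|Y_i|^p\le C^pp!\,\sigma^{p-2},$$
with $\sigma=1$ if $n\le2$ and $\sigma=\sqrt d$ if $n=3$. For $n\le2$ this holds because $Y_i$ is subexponential. For $n=3$, bound $p-2$ of the factors $\langle x_i,e_3\rangle$ by $C_0\sqrt d$ and use Cauchy–Schwarz. By (F2), $Z\lesssim B\sqrt{Nd}+\sigma d$ with probability at least $1-e^{-10d}$.

Finally, take a union bound over $B\le\lceil\sqrt d\rceil$ and over $e_1,\dots,e_n$ in a $1/6$-net of the sphere of size at most $13^d$. The operator norm is at most twice the maximum over the net. Since $d\le\sqrt{Nd}$, the lemma follows. ∎

Differentiating (4), the Jacobian $M^{ts}=\partial H^t/\partial v^s$ is
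$$M^{ts}(V)=\frac1{\sqrt{Nd}}\sum_i(\partial_sF_t)_i\,(x_ix_i^\top-\mathrm{Id})-\frac1{d\sqrt N}\sum_{r\le t}v^r\sum_i(\partial_r\partial_sF_t)_i\,x_i^\top.\tag{7}$$

**Lemma A.2.** *W.h.p., for all $\|V\|\le d$ and with $B=1+\|V\|/\sqrt d$,*
$$\|\nabla W^t\|_{\rm op}\lesssim B^2,\qquad\|\nabla^2W^t\|_{\rm op}\lesssim B^2\big(d^{-1/2}+\sqrt{d/N}\big),\qquad\|W^t\|\lesssim B^3\sqrt d.$$

*Proof.* Let $S_n$ be the largest of the norms $\|S_n^f(V)\|_{\rm op}$, as $f$ ranges over the derivatives of $F_t$ of orders one to three. Centering (7), and then differentiating once more, gives
$$\|\nabla W^t\|_{\rm op}\lesssim\frac{S_2+S_0}{\sqrt{Nd}}+\frac{\|V\|S_1}{d\sqrt N},\qquad
\|\nabla^2W^t\|_{\rm op}\lesssim\frac{S_3+S_1}{d\sqrt N}+\frac{\|V\|S_2}{d^{3/2}\sqrt N}.$$
Lemma A.1 yields the first two claims.

Given $w$, the coordinates of $W^t(0)=X^\top F_t(0;w)/\sqrt N$ are independent and centered. Their subgaussian norms are $\lesssim\|F_t(0;w)\|/\sqrt N$, which is $O(1)$ w.h.p. Hence $\|W^t(0)\|\lesssim\sqrt d$ w.h.p. Integrating the first bound from $0$ to $V$ gives the third. ∎

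### A.2 The Mean Field

The next lemma is a form of the cumulant expansion, as in [KKP96], with a remainder that can be differentiated. It assumes (A1)–(A4) and holds for all $N,d$ and $V$. Put $\Gamma(V)=\lambda_d(1+|V|_\infty)^{k+2}$.

**Lemma A.3.**

1. *For $n\in\{0,1,2\}$, any $n$-th derivative of $m_l^t$ with respect to entries in rows $l_1,\dots,l_n$ has absolute value $\lesssim\Gamma(V)\,d^{-|\{l_1,\dots,l_n\}\setminus\{l\}|}$.*
2. *$\big|m_l^t(V)-P_t^V(V_l)\big|+\big|\partial m_l^t/\partial v_l^s-(\partial_sP_t^V)(V_l)\big|\lesssim\Gamma(V)\,d^{-1/2}$.*

*Proof.* By (A4), $\mathbb E[\xi f(\xi)-f'(\xi)]=0$ for polynomials $f$ of degree less than $k$. For smooth $f$ with bounded $k$-th derivative, Taylor's formula for $f$ and $f'$ therefore gives
$$\mathbb E[\xi f(\xi)-f'(\xi)]=\mathbb E\int_0^1\chi(\xi,\tau)f^{(k)}(\tau\xi)\,d\tau,$$
where
$$\chi(\xi,\tau)=\frac{\xi^{k+1}(1-\tau)^{k-1}}{(k-1)!}-\frac{\xi^{k-1}(1-\tau)^{k-2}}{(k-2)!},\qquad\mathbb E\int_0^1\chi\,d\tau=\frac\kappa{k!}.$$
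Write $x_1=(\xi_1,\dots,\xi_d)$ and apply this to $\xi_l$ in (4). We obtain the exact formula
$$m_l^t(V)=\lambda_d\,\mathbb E\int_0^1\chi(\xi_l,\tau)\,\big[(V_l\cdot\nabla)^kF_t\big]\Big(\frac{\tau\xi_lV_l+\sum_{l'\ne l}\xi_{l'}V_{l'}}{\sqrt d};w_1\Big)d\tau.\tag{8}$$

A derivative in row $l$ either acts on the polynomial in $V_l$ or produces a factor $\tau\xi_l/\sqrt d$. A derivative in a row $l'\ne l$ produces a factor $\xi_{l'}/\sqrt d$. If that row is differentiated twice, we have gained $1/d$. If it is differentiated once, then $\mathbb E\xi_{l'}=0$ lets us subtract from the remaining factor its value at $\xi_{l'}=0$. This gains a further $|\xi_{l'}||V_{l'}|/\sqrt d$. For two distinct such rows we subtract in each variable in turn. This proves part 1.

For part 2, consider (8) and its derivative in $v_l^s$. In the derivative, the term with the factor $\tau\xi_l/\sqrt d$ is $O(\Gamma d^{-1/2})$. In the other terms, replace $\tau\xi_l$ in the argument of $F_t$ by an independent copy of $\xi$, at a cost $O(\Gamma d^{-1/2})$. The expectation then factorizes and gives the stated expressions. ∎

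We record two consequences of part 1. Bounding row and column sums gives
$$\|\nabla m^t(V)\|_{\rm op}\lesssim\Gamma(V).\tag{9}$$

Next, let $\Delta=V'-V$ and $\Gamma=\max(\Gamma(V),\Gamma(V'))$. Let $A$ be the difference between the Jacobians $\partial m^t/\partial v^s$ at $V'$ and at $V$. Integrating the second derivatives along the segment gives
$$|A_{ll}|\lesssim\Gamma\Big(|\Delta_l|+\frac{\|\Delta\|}{\sqrt d}\Big),\qquad|A_{ll'}|\lesssim\Gamma\Big(\frac{|\Delta_l|+|\Delta_{l'}|}d+\frac{\|\Delta\|}{d^{3/2}}\Big)\quad(l\ne l').$$
The off-diagonal part has Frobenius norm $\lesssim\Gamma\|\Delta\|/\sqrt d$. So if $A^{(j)}$ denotes $A$ with its $(j,j)$ entry set to zero,
$$\|A^{(j)}\|_{\rm op}\lesssim\Gamma\Big(\max_{l\ne j}|\Delta_l|+\frac{\|\Delta\|}{\sqrt d}\Big).\tag{10}$$

Since $H^t$ depends only on the first $t$ columns of $V$, all the bounds above may be applied with the later columns set to zero.

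### A.3 Cavity Expansion: Proof of Theorem 2.1

**Scales.** Put $L=\log d$ and $\eta=\sqrt{d/N}+d^{-1/4}$. Let $\Lambda=2$ if $N\le d^{3/2}$, and $\Lambda=L$ otherwise. Write $a\preceq a'$ if $a\le\Lambda^Ca'$ for some constant $C$ and all large $d$. In the first case $\lambda_d\le d^{-1/4}$, and in the second $\eta\le2d^{-1/4}$. Hence, for every constant $C$,
$$\Lambda^C\eta\to0,\qquad\lambda_dL^C\preceq1,\qquad L^Cd^{-1/2}\preceq\eta.\tag{11}$$

**The good event.** We work on the event where Lemma A.2 holds, Lemma A.1 holds for the finitely many functions used below, and
$$\|X\|_{\rm op}\lesssim\sqrt N,\qquad\sum_i|w_i|^2\lesssim N,\qquad\sum_j|\omega_j|^2\lesssim d,\qquad\max_j|\omega_j|\le L.$$
We also require
$$|\langle a,X_{\cdot j}\rangle|\le L\|a\|,\qquad|X_{\cdot j}^\top AX_{\cdot j}-\operatorname{tr}A|\le L^2\|A\|_F\tag{12}$$
for each $\mathcal F_j$-measurable vector $a$ and matrix $A$ to which we apply (12) below. There are polynomially many of these, all built from the orbits $V^{\{j\},0}$. By (F3), applied conditionally on $\mathcal F_j$, the whole event holds w.h.p. The rest of the proof is deterministic.

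Call $V$ *regular* if $|V|_\infty\le L^C$ and $\|V\|\preceq\sqrt d$. For given constants this is a convex set. On it $\Gamma(V)\preceq1$, so Lemmas A.2 and A.3 and (9) give
$$\|M^{ts}(V)\|_{\rm op}\preceq1,\qquad\|H^t(V)\|\preceq\sqrt d.\tag{13}$$

**Lemma A.4.** *The matrix $V^\star$ is regular. For every $C_1$ there is $C$ such that $\|V^{U,y}-V^\star\|\le L^C$ whenever $|U|\le2$ and $|y|\le L^{C_1}$. In particular, these clamped orbits are regular. Moreover, $\|V^{\{j\},y}-V^{\{j\},0}\|\preceq|y|$.*

*Proof.* We prove the first two claims by induction on the number of columns. They hold for $v^1=G_1(\omega)$. Suppose they hold for the first $t$ columns, and let $s\le t$. By (13),
$$\|h^s\|\preceq\sqrt d,\qquad\|H^s(V^{U,y})-h^s\|\le L^C.$$
Since $F_s$ is Lipschitz and $\|X\|_{\rm op}\lesssim\sqrt N$, the vector in (5) satisfies $\|\hat u^s\|\preceq\sqrt N$. So (12) gives $|g_j^s|\le L^C$. Taking $U=\{j\}$ and $y=0$ above yields $|h_j^s|\le L^C$.

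As $G_{t+1}$ is Lipschitz, column $t+1$ of $V^\star$ satisfies the regularity bounds. Its distance from column $t+1$ of $V^{U,y}$ is at most
$$C\sum_{s\le t}\|H^s(V^{U,y})-h^s\|+\sum_{j\in U}\big(|y|+|v_j^{t+1}|\big)\le L^{C'}.$$
This completes the induction. The last claim follows from (13) by the same Lipschitz recursion. ∎

Now fix $j$ and let $I=[d]\setminus\{j\}$. Let $y$ range over the segment from $0$ to $V_j^\star$. Write $V(y)=V^{\{j\},y}$, and write $h^t(y)$ and $M^{ts}(y)$ for the corresponding fields and Jacobians. The symbol $\approx$ means that the difference is $\preceq\eta(1+|V_j^\star|)^C$, uniformly in $j$ and $y$. Differences are measured in Euclidean or operator norm.

For Lipschitz $f$, Lemma A.4 gives
$$|\bar f(V(y))-\bar f(V^\star)|\lesssim\|V(y)-V^\star\|/\sqrt d\le L^Cd^{-1/2}.\tag{14}$$

**Linear response.** Let $D^{tq}(y)$ be the diagonal matrix with entries $\partial_qG_t(h_l^{<t}(y);\omega_l)$, $l\in I$. Adding infinitesimal fields $\zeta^t\in\mathbb R^I$ to the clamped orbit gives the triangular system
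$$\delta h^t=\zeta^t+\sum_{s\le t}M_{II}^{ts}\,\delta v^s,\qquad\delta v^t=\sum_{q<t}D^{tq}\,\delta h^q.$$
Write its solution as $\delta v^t=\sum_{q<t}J^{tq}(y)\zeta^q$ and $\delta h^t=\sum_{q\le t}\tilde J^{tq}(y)\zeta^q$. The matrices $J^{tq}$ and $\tilde J^{tq}$ are fixed non-commutative polynomials in the $M_{II}^{rs}$ and $D^{rs}$ with $r\le t$. Their norms are therefore $\preceq1$, and at $y=0$ they are $\mathcal F_j$-measurable.

Varying $y_s$ acts on $I$ as the field $\zeta^q=M_{Ij}^{qs}$. Hence
$$\partial_sh_I^t(y)=\sum_{s\le q\le t}\tilde J^{tq}M_{Ij}^{qs},\qquad
\partial_s\Psi_j^t(y)=M_{jj}^{ts}+\sum_{s\le q<r\le t}M_{jI}^{tr}J^{rq}M_{Ij}^{qs}.\tag{15}$$

**Step 1: the matrices at $y=0$.** Define
$$Y^{ts}=\frac1{\sqrt{Nd}}X_{\cdot I}^\top\operatorname{diag}\big((\partial_sF_t)_i(V(0))\big),\qquad c^{ts}=Y^{ts}X_{\cdot j}.$$
The matrix $Y^{ts}$ is $\mathcal F_j$-measurable and has operator norm $\lesssim d^{-1/2}$. We claim that
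$$M_{jI}^{ts}(0)=(c^{ts})^\top,\qquad M_{Ij}^{ts}(0)\approx c^{ts},\qquad M_{jj}^{ts}(0)\approx0,\qquad\|\tilde J^{tq}(0)c^{qs}\|_\infty\approx0.\tag{16}$$

The first identity follows from (7), because row $j$ of $V(0)$ vanishes. By (12), the second term of (7) contributes to $M_{Ij}^{ts}(0)$ a vector of norm $\lesssim L\|V(0)\|/d$. Also by (12),
$$M_{jj}^{ts}(0)=(Nd)^{-1/2}\sum_i(\partial_sF_t)_i(X_{ij}^2-1)=O(L^2d^{-1/2}).$$
Finally, each row of $\tilde J^{tq}(0)Y^{qs}$ is $\mathcal F_j$-measurable and has norm $\preceq d^{-1/2}$, so (12) applies to it. Together with (11), these bounds prove (16).

**Step 2: moving $y$.** We prove the following by induction on $t$.

- (a) $\|v_I^t(y)-v_I^t(0)\|_\infty\approx0$ and $D^{tq}(y)\approx D^{tq}(0)$.
- (b) $M^{ts}(y)\approx M^{ts}(0)$, once the $(j,j)$ entries of both are set to zero.
- (c) $\|h_I^t(y)-h_I^t(0)\|_\infty\approx0$.

Statement (a) at time $t$ follows from (A3) and from (c) at earlier times. It is trivial for $t=1$.

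For (b), Lemmas A.2 and A.4 give
$$\|\nabla W^t(V(y))-\nabla W^t(V(0))\|_{\rm op}\preceq\eta|y|.\tag{17}$$
The contribution of $m^t$ is controlled by (10), using (a) up to time $t$.

Statements (a) and (b) up to time $t$ imply $J^{tq}(y)\approx J^{tq}(0)$ and $\tilde J^{tq}(y)\approx\tilde J^{tq}(0)$. By (15) and (16),
$$\partial_sh_I^t(y)\approx\sum_{s\le q\le t}\tilde J^{tq}(0)c^{qs}$$
in Euclidean norm. The right side has supremum norm $\approx0$, so the left side does too. Integrating from $0$ to $y$ proves (c).

For the $(j,j)$ entry, combine (16), (17), part 2 of Lemma A.3, and (14). Since $k\ge2$, the gradient of $P_t^V$ vanishes at zero, and we obtain
$$M_{jj}^{ts}(y)\approx\partial_sP_t^{V^\star}(y).\tag{18}$$

**Step 3: the linear reaction.** By Steps 1 and 2,
$$M_{jI}^{tr}(y)J^{rq}(y)M_{Ij}^{qs}(y)\approx X_{\cdot j}^\top AX_{\cdot j},\qquad A=(Y^{tr})^\top J^{rq}(0)Y^{qs}.$$
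The matrix $A$ has rank at most $d$ and operator norm $\preceq1/d$, so $\|A\|_F\preceq d^{-1/2}$. Put $f=\partial_rF_t\,\partial_sF_q$. By (12),
$$X_{\cdot j}^\top AX_{\cdot j}\approx\operatorname{tr}A=\frac1d\operatorname{tr}\big(J^{rq}(0)\,\Theta_{II}\big),\qquad\Theta=\frac1N\sum_if_i(V(0))\,x_ix_i^\top.$$

Evaluating at $V=V(0)$, we can write
$$\Theta=\bar f(V)\,\mathrm{Id}+\frac{S_2^f(V)}N+\mathbb E\big[f_1(V)(x_1x_1^\top-\mathrm{Id})\big].$$
The second term has operator norm $\preceq\sqrt{d/N}$, by Lemma A.1. The third has Frobenius norm $O(1)$. This follows by duality from the bound $\operatorname{Var}(x_1^\top Bx_1)\lesssim\|B\|_F^2$, valid for every deterministic $B$. Using (14), we get
$$\operatorname{tr}A\approx\bar f(V^\star)\,\frac1d\operatorname{tr}J^{rq}(0).$$

It remains to compare traces. Step 2 gives $J^{rq}(0)\approx J^{rq}(V_j^\star)$. The full response $\mathcal J^{rq}$ is the same polynomial as $J^{rq}(V_j^\star)$, evaluated on the $d\times d$ matrices in place of their $I\times I$ blocks. After padding the blocks with zeros, the two differ by a matrix of bounded rank and norm $\preceq1$. Hence
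$$\frac1d\operatorname{tr}J^{rq}(0)\approx\frac1d\operatorname{tr}\mathcal J^{rq}.$$

Inserting Step 3 and (18) into (15) proves (6) with $\varepsilon_d=\Lambda^C\eta$. ∎

### A.4 Proof of Theorem 1.2

Put $\rho=\lambda\kappa$. Let $\mathsf v^t(g,\omega)$ and $\mathsf h^t(g,\omega)$ be the solution maps of (2) with $\alpha=0$. In this case $b=z$, and
$$K_{ts}=\sum_{s\le q<r\le t}R_{rq}\,\mathbb E[\partial_rF_t\,\partial_sF_q].$$

Let $a_j^t=1+|\omega_j|+\sum_{s\le t}|g_j^s|$. For two families indexed by $j$, write $A_j\sim_tA_j'$ if, for some $C$,
$$\max_j\frac{|A_j-A_j'|}{(a_j^t)^C}\to0\quad\text{in probability}.$$
When $A_j'$ is bounded by a polynomial in $a_j^t$, this relation is preserved by smooth functions with polynomially growing derivatives. We prove the following by induction on $t$.

- **(I$_t$)** For every continuous $\phi$ of polynomial growth, $\frac1d\sum_j\phi(\omega_j,g_j^{\le t})\to\mathbb E\phi(\omega,g^{\le t})$ in probability.
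- **(II$_t$)** For $s\le r\le t$, we have $h_j^r\sim_t\mathsf h^r(g_j,\omega_j)$ and $\partial_s\Psi_j^r(V_j^\star)\sim_tK_{rs}+\rho\,\partial_sp_r(\mathsf v^{\le r}(g_j,\omega_j))$.

At $t=0$, the first statement is the law of large numbers and the second is empty. Assume both at $t-1$. All limits below are in probability unless stated otherwise.

**Correlation and response.** Add a field $\zeta\in\mathbb R^T$ at coordinate $j$ only. Row $j$ then solves $h_j^r=\zeta_r+\Psi_j^r(V_j)$ and $v_j^r=G_r(h_j^{<r};\omega_j)$. Differentiating at $\zeta=0$ gives
$$\mathcal J_{jj}^{rq}=\sum_{n<r}\partial_nG_r(h_j^{<r};\omega_j)\Big(\mathbf 1\{n=q\}+\sum_{s\le n}\partial_s\Psi_j^n(V_j^\star)\,\mathcal J_{jj}^{sq}\Big).$$
The derivatives $\partial\mathsf v^r/\partial g^q$ satisfy the same recursion, with $\mathsf h$ in place of $h_j$ and $K_{ns}+\rho\,\partial_sp_n$ in place of $\partial_s\Psi_j^n$. By (II$_{t-1}$), for $r\le t$,
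$$v_j^r\sim_{t-1}\mathsf v^r(g_j,\omega_j),\qquad\mathcal J_{jj}^{rq}\sim_{t-1}\frac{\partial\mathsf v^r}{\partial g^q}(g_j,\omega_j).\tag{19}$$
Averaging over $j$ and using (I$_{t-1}$), we obtain for $r,s\le t$
$$\frac1d\langle v^r,v^s\rangle\to\Sigma_{rs},\qquad\frac1d\operatorname{tr}\mathcal J^{rq}\to R_{rq}.\tag{20}$$

**The field $h^t$.** By (20), the bound $|V^\star|_\infty\le L^C$, and (F4),
$$\bar f(V^\star)\to\mathbb Ef(z^{\le t};w)\tag{21}$$
for every bounded Lipschitz function $f$ of $(b^{\le t};w)$. Thus $\hat K_{ts}\to K_{ts}$, and the coefficients of $P_t^{V^\star}$ converge to those of $\rho\,p_t$.

Apply Theorem 2.1 with horizon $t$, so that its error involves only $v_j^{\le t}$. Together with (19), it gives the derivative statement in (II$_t$). Integrating (6) along the segment gives
$$h_j^t\sim_tg_j^t+\sum_{s<t}K_{ts}v_j^s+\rho\,p_t(v_j^{\le t}).$$
With (19), this proves the rest of (II$_t$).

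**The sample side.** Lemma A.1 with $n=0$, together with (21), shows that the empirical law of $(w_i,b_i^{\le t})$ converges weakly to the law of $(w,z^{\le t})$. Lemma A.1 with $f=1$ and $n=2$ gives $\|X^\top X/N-\mathrm{Id}\|_{\rm op}\to0$. By (20) and the law of large numbers for $w$, the second moments also converge. The convergence therefore holds in the Wasserstein distance $W_2$.

Since the $F_s$ are Lipschitz, the same is true of $(w_i,b_i^{\le t},u_i^{\le t})$. This is the assertion about $\hat\mu$ at horizon $t$.

**The cavity fields.** By Lemma A.4, w.h.p. and uniformly over $|U|\le2$,
$$\frac1N\sum_i\big|(F_s)_i(V^{U,0})-u_i^s\big|^2\le\frac{L^C}d.\tag{22}$$
Put $\tilde u_i^s=(F_s)_i(V^{\{1,2\},0})$. For $j=1,2$, put $\tilde g_j^s=N^{-1/2}\sum_iX_{ij}\tilde u_i^s$. Given $\mathcal F_j$, the difference $g_j^s-\tilde g_j^s$ is centered, and its variance tends to zero by (22). So this difference tends to zero.

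Also by (22), the empirical law of $\tilde u_i^{\le t}$ converges in $W_2$ to the law of $u^{\le t}$. Its second-moment matrix therefore tends to $(Q_{rs})_{r,s\le t}$, and $\max_i|\tilde u_i^{\le t}|/\sqrt N\to0$. The array $\tilde u$ is independent of $X_{\cdot1},X_{\cdot2},\omega_1,\omega_2$. By (F4), $(\omega_1,g_1^{\le t})$ and $(\omega_2,g_2^{\le t})$ converge jointly in law to independent copies of $(\omega,g^{\le t})$. Exchangeability in $j$ and Chebyshev's inequality give (I$_t$) for bounded continuous $\phi$.

To allow polynomial growth, let $\mathcal E_j\in\mathcal F_j$ be the event that the vectors in (5) satisfy $\|\hat u^s\|^2\le(Q_{ss}+1)N$ for all $s\le t$. By (22), w.h.p. all the $\mathcal E_j$ hold. Conditional subgaussianity gives $\mathbb E[(a_j^t)^p\mathbf 1_{\mathcal E_j}]\le C_p$ for every $p$. So $\frac1d\sum_j(a_j^t)^p$ is bounded in probability for every $p$, and truncating $\phi$ proves (I$_t$).

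This completes the induction. The assertion about $\hat\nu$ follows from (I$_T$), (II$_T$) and (19). ∎

### A.5 Proof of Theorem 1.3

The coefficients (3) are continuous in $\alpha\ge0$. To see this, write $z$ and $g$ as $\Sigma^{1/2}$ and $Q^{1/2}$ applied to standard Gaussian vectors, and use dominated convergence at each stage of the recursion. Hence $\nu_{d/N,0}\to\nu_{0,0}$ and $\mu_{d/N,0}\to\mu_{0,0}$ weakly. If $N=o(d^k)$, validity follows from Theorem 1.2 with $\lambda=0$.

Otherwise, pass to a subsequence on which $\lambda_d\to\lambda\in(0,\infty]$. By the maximality of $k$, we have $\kappa\ne0$. Take $T=1$ and
$$v^1=\omega\sim\mathrm{Unif}\{1,2\},\qquad F_1(b)=\cos(b-k\pi/2).$$
Then $F_1^{(k)}=\cos$ and $\Sigma_{11}=5/2$, so $p_1(y)=e^{-5/4}y^k/k!$. The proportional equations predict that $h^1$ is a centered Gaussian of variance at most one.

If $\lambda<\infty$, Theorem 1.2 gives instead the limit $g^1+\lambda\kappa\,p_1(\omega)$, which has nonzero mean. No linear reaction coefficient could repair this, because $y^k$ is not proportional to $y$ on $\{1,2\}$.

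If $\lambda=\infty$, condition on $\omega$. By (4), $h_j^1$ is a normalized sum of i.i.d. terms and has variance $O(1)$. By Lemma A.3 and (F4), its conditional mean is $\lambda_d(\kappa\,p_1(\omega_j)+o(1))$, where the error tends to zero in probability, uniformly in $j$. So for every fixed $A$, the fraction of coordinates with $|h_j^1|\le A$ tends to zero in probability. The prediction fails again. ∎

### A.6 Proof of Theorem 1.4

Take $\omega\sim\mathcal N(0,1)$, $v^1=\omega$, and $v^{t+1}=\omega+\epsilon h^t$ for $t\le T$. At $\epsilon=0$, all the $\Sigma_{st}$ in (3) equal one. By the continuity argument of Section A.5, we can fix $\epsilon>0$ so that $\Sigma_{tt}>0$ and $\Sigma_{t+1,t}>0$ for all $t\le T$ when $\alpha=\rho=0$.

Replace $\gamma_{tt}$ by deterministic numbers $c_t$. Suppose, for contradiction, that the averages of all quadratic polynomials converge in probability to their values under $\nu_{0,0}$. We have
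$$h^t=H(v^t)+\beta_tv^t,\qquad\beta_t=\sqrt{\frac Nd}\Big(\frac1N\sum_i\cos b_i^t-c_t\Big),$$
where $H$ is the field (4) for $F=\sin$. Gaussian integration by parts gives $\mathbb EH(v)=0$ for each fixed $v$. By Lemma A.2, w.h.p. $H$ is $O(1)$-Lipschitz and has norm $O(\sqrt d)$ on any given ball of radius $O(\sqrt d)$. Since $\|h^t\|\lesssim\sqrt d$ and $\|v^t\|\asymp\sqrt d$, it follows that $|\beta_t|\lesssim1$ w.h.p.

Run the iteration again with the same $X$ and with $\tilde\omega=(1+d^{-1/2})\omega$, marking its variables with a tilde. The likelihood ratio of $\tilde\omega$ with respect to $\omega$ has second moment
$$\big(1-(2d^{-1/2}+d^{-1})^2\big)^{-d/2}=O(1).$$
So the limits and bounds above also hold for the second run. Put
$$q_t=\frac{\|v^t\|^2}d,\qquad e_t=|\tilde q_t-q_t|,\qquad\delta_t=\frac{\|\tilde v^t-v^t\|}{\sqrt d}.$$
Both runs have the same limits, so $e_t\to0$ in probability for $t\le T+1$. We show by induction that w.h.p.
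$$e_t\asymp\delta_t\asymp(N/d)^{(t-1)/2}d^{-1/2}.\tag{23}$$

This is clear for $t=1$. Assume it for some $t\le T$, so that in particular $\delta_t\to0$. We have
$$\beta_t=\sqrt{N/d}\,\big(e^{-q_t/2}-c_t\big)+\frac{S_0^{\cos}(v^t)}{\sqrt{Nd}}.$$
The last term has gradient $-S_1^{\sin}/(d\sqrt N)$, of norm $\lesssim d^{-1/2}$ by Lemma A.1. Therefore
$$|\tilde\beta_t-\beta_t|=\sqrt{N/d}\,\big|e^{-\tilde q_t/2}-e^{-q_t/2}\big|+O(\delta_t)\asymp\sqrt{N/d}\;\delta_t.$$
Next,
$$\tilde v^{t+1}-v^{t+1}=\epsilon(\tilde\beta_t-\beta_t)v^t+\Big[\tilde\omega-\omega+\epsilon\big(H(\tilde v^t)-H(v^t)\big)+\epsilon\tilde\beta_t(\tilde v^t-v^t)\Big],$$
and the bracket has norm $\lesssim\delta_t\sqrt d$. Thus $\delta_{t+1}\asymp\sqrt{N/d}\,\delta_t$. Taking the inner product with $(\tilde v^{t+1}+v^{t+1})/d$ and using $\delta_t\to0$ gives
$$\tilde q_{t+1}-q_{t+1}=\epsilon(\tilde\beta_t-\beta_t)\big(2\Sigma_{t+1,t}+o(1)\big)+O(\delta_t).$$
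This proves (23) at time $t+1$.

When $N\ge d^{1+1/T}$, (23) gives $e_{T+1}\gtrsim1$ w.h.p., which contradicts $e_{T+1}\to0$. ∎

## B Standard Probabilistic Facts

Besides symmetrization and the elementary subgaussian estimates in [Ver18], we use the following.

**(F1) Vector contraction** [Mau16]. Let $\psi_i:\mathbb R^T\to\mathbb R$ be $A$-Lipschitz, and let $\varphi_i$ map an index set into $\mathbb R^T$. For independent uniform signs $\epsilon_i$ and $\epsilon_{is}$,
$$\mathbb E\sup_V\sum_i\epsilon_i\psi_i(\varphi_i(V))\le\sqrt2A\;\mathbb E\sup_V\sum_{i,s}\epsilon_{is}\varphi_i(V)_s.$$

**(F2) Bernstein's inequality.** Suppose martingale differences $\Delta_1,\dots,\Delta_N$ satisfy $\mathbb E[|\Delta_i|^p\mid\text{past}]\le C^pp!\,\sigma^{p-2}$ for all integers $p\ge2$. Then, for all $r>0$,
$$\mathbb P\Big(\sum_i\Delta_i>C'(\sqrt{Nr}+\sigma r)\Big)\le e^{-r},$$
where $C'$ depends only on $C$. This follows by applying the moment generating function bound of [BLM13, Theorem 2.10] conditionally.

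**(F3) Hoeffding and Hanson–Wright** [Ver18]. Let $x$ have i.i.d. coordinates distributed as $\xi$, and let $L\ge1$. For a deterministic vector $a$ and matrix $A$, each of the bounds
$$|\langle a,x\rangle|\le L\|a\|,\qquad|x^\top Ax-\operatorname{tr}A|\le L^2\|A\|_F$$
fails with probability at most $2e^{-cL^2}$. Here $c>0$ depends only on the law of $\xi$.

**(F4) Lindeberg's theorem.** Let $\xi_i$ be i.i.d. copies of $\xi$. If a triangular array of vectors $a_i\in\mathbb R^T$ satisfies $\sum_ia_ia_i^\top\to\Sigma$ and $\max_i|a_i|\to0$, then $\sum_i\xi_ia_i$ converges in law to $\mathcal N(0,\Sigma)$. If the $a_i$ are random, independent of the $\xi_i$, and satisfy these hypotheses in probability, then the conditional law converges weakly in probability, by passing to almost surely convergent subsequences.
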